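\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\avgAll}{\frac{1}{(W-B)J}\sum_{w\notin\mathcal{B}}\sum_{j=1}^{J}}

\begin{document}

\title{A Short Convergence Proof for Byzantine Attack Resilient SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns Byrd-SAGA, the method of Wu, Ling, Chen, and Giannakis for federated finite-sum optimization under Byzantine attacks. Their main theorem gives linear convergence to a neighborhood of the minimizer. Its proof treats the iterate and the tables of stored gradients as a coupled system, and balances the two in a Lyapunov function. We show that they can be treated separately. An induction of a few lines, which uses neither convexity nor the minimizer, shows that the error in the tables stays below a small fraction of the current gradient in root mean square, up to an additive constant. Byrd-SAGA is therefore gradient descent with a small relative error, and the theorem follows from the contraction of one gradient step. The proof is self-contained and recovers the original bound with the same constants. It also shows that the contraction occurs at every iteration, and admits step sizes of order $1/J$ instead of $1/J^2$, where $J$ is the number of samples per worker.
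\end{abstract}

\section{Introduction}
\label{sec:introduction}

In federated learning, a master node trains a model using messages from workers that hold the data. Some workers may be Byzantine, in the sense that they send arbitrary vectors. A common defense is to replace the mean of the messages by their geometric median \cite{Minsker,ChenSuXu}. The error of this aggregate is controlled by the spread of the honest messages, so sampling noise works in the attackers' favor.

Wu, Ling, Chen, and Giannakis \cite{Wu} removed this noise by having each honest worker send a SAGA estimate \cite{SAGA} of its local gradient. Their main result \cite[Theorem 1]{Wu} is that the resulting method, Byrd-SAGA, converges linearly to a neighborhood of the minimizer whose size does not depend on the sampling variance. The proof derives coupled recursions for the distance to the minimizer and for the staleness of the gradient tables, and then finds a weighted sum of the two that contracts.

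Byrd-SAGA has since been extended to compressed messages \cite{ZhuLing} and to strongly heterogeneous data \cite{Peng}, the latter by reusing the lemmas of \cite{Wu}. Better rates are known for other estimators, namely Byz-VR-MARINA \cite{Gorbunov} and, with shared data and large batches, robust loopless SVRG \cite{Fedin}. For SAGA without attackers, a recent short analysis \cite{ZhuHeathMitra} combines a concentration bound on the delays, a Lyapunov function over a window of past steps, and a burn-in estimate. For the theorem of \cite{Wu} itself, the original argument is the simplest we know of.

The analysis is much easier when the honest workers send full local gradients. A robust aggregate is then an inexact gradient with an additive and a relative error, as Gaucher, Dieuleveut, and Hendrikx point out \cite{Gaucher}, and the theory of inexact gradient descent applies \cite{Ajalloeian}. The error of SAGA, in contrast, depends on the whole past trajectory. This raises a question: \textit{Can the error of Byrd-SAGA nevertheless be bounded in terms of the current gradient alone?}

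We show that it can, once expectations are taken over the whole trajectory. The tables forget the past in about $J$ iterations, and with a small step size the gradient cannot shrink much in that time. The resulting induction makes a Lyapunov function unnecessary. The idea of controlling stale information by an induction showing that expected gradient norms vary slowly comes from the work of Liu, Wright, and their coauthors on asynchronous coordinate descent with bounded delays \cite{LiuEtAl,LiuWright}. Our contribution is a one-step form of this idea for SAGA tables, whose delays are unbounded, under adversarial aggregation, and the short proof of \cite[Theorem 1]{Wu} that follows from it.

\section{Problem Statement}
\label{sec:statement}

We first fix the setting and the hypotheses, keeping the notation of \cite{Wu}.

\subsection{Finite-sum optimization with Byzantine workers}

A master node communicates with a set $\mathcal{W}$ of $W$ workers. An unknown subset $\mathcal{B}$ of $B<W/2$ workers is Byzantine. Each honest worker $w\notin\mathcal{B}$ holds $J$ differentiable losses $f_{w,j}:\mathbb{R}^p\to\mathbb{R}$, with gradients $f_{w,j}'$. The goal is to minimize
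\begin{align*}
f:=\frac{1}{W-B}\sum_{w\notin\mathcal{B}}f_w,
\quad\text{where}\quad
f_w:=\frac1J\sum_{j=1}^J f_{w,j}.
\end{align*}

\subsection{Assumptions on the losses}

\begin{Assumption}[Strong convexity]
\label{as:mu}
The function $f$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is denoted by $x^*$.
\end{Assumption}

\begin{Assumption}[Lipschitz sample gradients]
\label{as:L}
For all $x,y\in\mathbb{R}^p$,
\begin{align*}
\avgAll\|f_{w,j}'(x)-f_{w,j}'(y)\|^2\le L^2\|x-y\|^2.
\end{align*}
\end{Assumption}

\begin{Assumption}[Bounded outer variation]
\label{as:delta}
For all $x\in\mathbb{R}^p$,
\begin{align*}
\frac{1}{W-B}\sum_{w\notin\mathcal{B}}\|f_w'(x)-f'(x)\|^2\le\delta^2.
\end{align*}
\end{Assumption}

By Jensen's inequality, Assumption \ref{as:L} makes $f'$ $L$-Lipschitz, so that $\mu\le L$. The individual losses need not be convex, and their gradients need not have bounded variance.

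\begin{Remark}
\label{rem:L}
Assumption 1 of \cite{Wu} displays the $L$-Lipschitz condition for $f'$ only, but the proof of \cite[Lemma 4]{Wu} applies it to every $f_{w,j}'$. Assumption \ref{as:L} is weaker than the hypothesis used there, since it asks for the condition only on average. Some condition on the sample gradients is necessary: Appendix \ref{app:example} shows that the theorem is false if $L$ constrains $f'$ alone.
\end{Remark}

\section{Algorithm Description}
\label{sec:algorithm}

Byrd-SAGA starts from a fixed point $x^0$. For each sample $j$, honest worker $w$ stores the gradient at a past iterate $\phi_{w,j}^k$, with $\phi_{w,j}^0=x^0$. At slot $k\ge0$, it draws an index $i_w^k$ that is uniform on $\{1,\dots,J\}$ conditionally on the past, and sends
\begin{align}
\label{eq:message}
m_w^k={}&f_{w,i_w^k}'(x^k)-f_{w,i_w^k}'(\phi_{w,i_w^k}^k)
+\frac1J\sum_{j=1}^J f_{w,j}'(\phi_{w,j}^k).
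\end{align}
It then refreshes one entry of its table:
\begin{align}
\label{eq:table}
\phi_{w,j}^{k+1}=
\begin{cases}
x^k, & j=i_w^k,\\
\phi_{w,j}^k, & j\ne i_w^k.
\end{cases}
\end{align}
For $k=0$ these rules give $m_w^0=f_w'(x^0)$ and $\phi_{w,j}^1=x^0$, which is the initialization in \cite[Algorithm 1]{Wu}.

The messages $m_w^k$ with $w\in\mathcal{B}$ are arbitrary, and may depend on the past and on the current draws. The master node takes any $\epsilon$-approximate geometric median of the messages, that is, any $z^k$ with
\begin{align}
\label{eq:median}
\sum_{w\in\mathcal{W}}\|z^k-m_w^k\|\le\inf_y\sum_{w\in\mathcal{W}}\|y-m_w^k\|+\epsilon,
\end{align}
and sets $x^{k+1}=x^k-\gamma z^k$ for a constant step size $\gamma>0$.

\section{Theoretical Analysis}
\label{sec:analysis}

We first show that $z^k$ is an inexact gradient with a small relative error, and then deduce convergence. The complete proof of the main theorem is in Appendices \ref{app:aggregation}--\ref{app:main}. With $\alpha:=B/W$, put
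\begin{align*}
C_\alpha&:=\frac{2-2\alpha}{1-2\alpha}=\frac{2(W-B)}{W-2B}\ge2,\\
D&:=C_\alpha\delta+\frac{\epsilon}{W-2B}.
\end{align*}

\subsection{Relative error of the aggregated message}

For a family of random vectors $X_{w,j}$ indexed by the honest workers and their samples, define
\begin{align*}
\rms{X_{w,j}}^2:=\avgAll E\|X_{w,j}\|^2,
\end{align*}
where $E$ is the expectation over the whole trajectory. A vector that lacks an index is regarded as constant in that index; for example, $\rms{z^k}^2=E\|z^k\|^2$. This is an $L^2$ norm, so it obeys the triangle inequality. We measure the error in the tables by
\begin{align*}
a_{w,j}^k:=f_{w,j}'(x^k)-f_{w,j}'(\phi_{w,j}^k),
\qquad
s_k:=C_\alpha\rms{a_{w,j}^k}.
\end{align*}

\begin{Lemma}[Aggregation error]
\label{lem:aggregation}
Under Assumption \ref{as:delta}, for every $k\ge0$,
\begin{align*}
\rms{z^k-f'(x^k)}\le s_k+D.
\end{align*}
\end{Lemma}

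This lemma is not new. It combines the usual robustness estimate for the geometric median with the usual variance bound for SAGA, as in \cite[Lemmas 3 and 4]{Wu}; see also \cite{Minsker,SAGA}. We prove it in full.

The next lemma is the key step. The memory of the tables enters through $M:=\min\{J^2,2J\}$, which satisfies
\begin{align}
\label{eq:M}
\sqrt{1-1/J}\le1-1/M.
\end{align}
Indeed, both sides vanish if $J=1$, and $M=2J$ otherwise.

\begin{Lemma}[Relative error of the tables]
\label{lem:relative}
Under Assumptions \ref{as:L} and \ref{as:delta}, let $0<\theta\le\frac12$ and $\gamma\le\theta/(2MC_\alpha L)$. Then, for every $k\ge0$,
\begin{align*}
s_k\le\theta\left(\rms{f'(x^k)}+D\right).
\end{align*}
\end{Lemma}

Together, the two lemmas give
\begin{align}
\label{eq:inexact}
\rms{z^k-f'(x^k)}\le\theta\rms{f'(x^k)}+(1+\theta)D.
\end{align}
The tables, the sampling, and the attackers play no further role in the analysis.

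\subsection{Convergence of Byrd-SAGA and comparison with the original proof}

\begin{Theorem}
\label{thm:main}
Under Assumptions \ref{as:mu}--\ref{as:delta}, suppose that $B<W/2$ and
\begin{align}
\label{eq:step}
\gamma\le\frac{\mu}{8MC_\alpha L^2}.
\end{align}
Then, for every $k\ge0$,
\begin{align}
\label{eq:main}
E\|x^k-x^*\|^2\le\Big(1-\frac{\gamma\mu}{2}\Big)^k\Delta_1+\Delta_2,
\end{align}
where $\Delta_1:=\|x^0-x^*\|^2-\Delta_2$ and
\begin{align*}
\Delta_2:=\frac{10}{\mu^2}\left(C_\alpha^2\delta^2+\frac{\epsilon^2}{(W-2B)^2}\right).
\end{align*}
Moreover, every single iteration satisfies
\begin{align}
\label{eq:onestep}
&E\|x^{k+1}-x^*\|^2-\Delta_2\nonumber\\
&\qquad\le\Big(1-\frac{\gamma\mu}{2}\Big)\left(E\|x^k-x^*\|^2-\Delta_2\right).
\end{align}
\end{Theorem}

Theorem 1 of \cite{Wu} is the bound \eqref{eq:main}, with the same $\Delta_1$ and $\Delta_2$, for
\begin{align*}
\gamma\le\frac{\mu}{4\sqrt5J^2C_\alpha L^2}.
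\end{align*}
Since $8M\le8J^2<4\sqrt5J^2$, condition \eqref{eq:step} covers this whole range for every $J\ge1$. For $J\ge2$ it is wider by the factor $\sqrt5J/4$.

The two proofs share the content of Lemma \ref{lem:aggregation} and the elementary estimate for an exact gradient step. They differ in how they resolve the feedback between the iterate and the tables. In \cite{Wu}, the mean squared distance $S^k$ from the iterate to the stored points obeys a recursion that involves both $\|x^k-x^*\|^2$ and the aggregation error. The three quantities are handled together through the Lyapunov function $\|x^k-x^*\|^2+cS^k$. This requires tuning the weight $c$ and two parameters in Young's inequality, and then reconciling three restrictions on $\gamma$, one of which involves $c$. Here the feedback is resolved inside Lemma \ref{lem:relative} by triangle inequalities and a single comparison. What remains is a scalar recursion for the error itself, which is why the proof also gives \eqref{eq:onestep}.

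The gain in $J$ comes from using the true rate at which the tables forget. That rate is familiar from attack-free analyses such as \cite{Driggs,LiRichtarik}, and we claim no novelty for it.

Because \eqref{eq:inexact} does not involve convexity, other arguments for inexact gradient descent now apply directly. For example, the standard descent argument, as in \cite{Ajalloeian}, gives the following bound, which is not needed for Theorem \ref{thm:main}.

\begin{Theorem}
\label{thm:value}
Under Assumptions \ref{as:L} and \ref{as:delta}, suppose that $f^*:=\inf f$ is finite and that $\|f'(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$. If $B<W/2$ and $\gamma\le1/(4MC_\alpha L)$, then
\begin{align*}
Ef(x^k)-f^*\le\Big(1-\frac{\gamma\mu}{2}\Big)^k\big(f(x^0)-f^*\big)+\frac{9D^2}{2\mu}.
\end{align*}
\end{Theorem}

The gradient inequality assumed here follows from Assumption \ref{as:mu}. With the largest admissible step size, the first term is halved every $O(C_\alpha JL/\mu)$ iterations.

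\section{Conclusions}
\label{sec:conclusions}

With a small step size, the aggregated SAGA message approximates the current gradient up to a small relative error and a fixed additive error, in root mean square. This fact takes one induction to prove, and it reduces the convergence theorem of \cite{Wu} to the analysis of one inexact gradient step. The geometric median enters only through inequality \eqref{eq:pathwise} below, so the same proof covers any aggregation rule that satisfies it.

\onecolumn
\appendices

\section{Proof of Lemma \ref{lem:aggregation}}
\label{app:aggregation}

\begin{proof}
Put $y=f'(x^k)$. By the triangle inequality, the difference $\|z^k-m_w^k\|-\|y-m_w^k\|$ is at least $-\|z^k-y\|$, and also at least $\|z^k-y\|-2\|m_w^k-y\|$. Use the first bound for $w\in\mathcal{B}$ and the second for $w\notin\mathcal{B}$. By \eqref{eq:median} the differences sum to at most $\epsilon$, so
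\begin{align}
\label{eq:pathwise}
\|z^k-f'(x^k)\|\le\frac{C_\alpha}{W-B}\sum_{w\notin\mathcal{B}}\|m_w^k-f'(x^k)\|+\frac{\epsilon}{W-2B}.
\end{align}
(By induction on $k$, this also shows that each $x^k$ is a bounded random vector, so all expectations in the paper are finite.)

By \eqref{eq:message}, an honest message satisfies $m_w^k-f_w'(x^k)=a_{w,i_w^k}^k-\frac1J\sum_ja_{w,j}^k$, which is $a_{w,i_w^k}^k$ minus its mean given the past. A variance is at most the corresponding second moment, so $\rms{m_w^k-f_w'(x^k)}\le\rms{a_{w,j}^k}$. Taking root mean squares in \eqref{eq:pathwise}, and using Jensen's inequality and then Assumption \ref{as:delta}, we get
\begin{align*}
\rms{z^k-f'(x^k)}
\le C_\alpha\rms{m_w^k-f'(x^k)}+\frac{\epsilon}{W-2B}
\le C_\alpha\big(\rms{a_{w,j}^k}+\delta\big)+\frac{\epsilon}{W-2B}
=s_k+D.
\end{align*}
\end{proof}

\section{Proof of Lemma \ref{lem:relative}}
\label{app:relative}

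\begin{proof}
Write $h_k:=\rms{f'(x^k)}+D$. We prove $s_k\le\theta h_k$ by induction, starting from $s_0=0$. If it holds at slot $k$, then Lemma \ref{lem:aggregation} gives $\rms{z^k}\le s_k+h_k\le\frac32h_k$. The step is therefore short:
\begin{align}
\label{eq:short}
v:=L\rms{x^{k+1}-x^k}\le\frac32\gamma Lh_k\le\frac{3}{4C_\alpha}\cdot\frac{\theta h_k}{M}.
\end{align}
By \eqref{eq:table},
\begin{align*}
a_{w,j}^{k+1}=\mathbf{1}\{j\ne i_w^k\}\,a_{w,j}^k+\big(f_{w,j}'(x^{k+1})-f_{w,j}'(x^k)\big).
\end{align*}
Given the past, $a_{w,j}^k$ is fixed and the indicator has mean $1-1/J$. Hence the triangle inequality and Assumption \ref{as:L} give
\begin{align*}
s_{k+1}\le\sqrt{1-1/J}\;s_k+C_\alpha v
\qquad\text{and}\qquad
h_{k+1}\ge h_k-v.
\end{align*}
By the induction hypothesis and \eqref{eq:M},
\begin{align*}
s_{k+1}-\theta h_{k+1}\le-\frac{\theta h_k}{M}+(C_\alpha+\theta)v\le0,
\end{align*}
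where the last step uses \eqref{eq:short} and $\theta\le\frac12\le\frac13C_\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Let $r_k:=\rms{x^k-x^*}$, so that $\rms{f'(x^k)}\le Lr_k$. Condition \eqref{eq:step} is the hypothesis of Lemma \ref{lem:relative} with $\theta=\mu/(4L)\le\frac14$. Thus \eqref{eq:inexact} gives
\begin{align*}
\rms{z^k-f'(x^k)}\le\tfrac14\mu r_k+\tfrac54D.
\end{align*}
Strong convexity gives $\langle f'(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$, and \eqref{eq:step} implies $\gamma L^2\le\mu/6$. An exact gradient step therefore satisfies
\begin{align*}
\|x-\gamma f'(x)-x^*\|^2\le(1-2\gamma\mu+\gamma^2L^2)\|x-x^*\|^2\le\big(1-\tfrac{11}{12}\gamma\mu\big)^2\|x-x^*\|^2.
\end{align*}
By the triangle inequality, these two bounds give $r_{k+1}\le(1-\frac23\gamma\mu)r_k+\frac54\gamma D$. Convexity of the square gives $((1-t)r+b)^2\le(1-t)r^2+b^2/t$ for $0<t<1$. Taking $t=\frac23\gamma\mu$, we obtain
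\begin{align*}
r_{k+1}^2\le\Big(1-\frac{2\gamma\mu}{3}\Big)r_k^2+\frac{75\gamma}{32\mu}D^2
\le\Big(1-\frac{\gamma\mu}{2}\Big)r_k^2+\frac{\gamma\mu}{2}\Delta_2,
\end{align*}
because $D^2\le2C_\alpha^2\delta^2+2\epsilon^2/(W-2B)^2=\mu^2\Delta_2/5$. This is \eqref{eq:onestep}. Iterating it gives \eqref{eq:main}, whatever the sign of $\Delta_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:value}}

\begin{proof}
Since $f'$ is $L$-Lipschitz and $\gamma L\le1$,
\begin{align*}
f(x^{k+1})\le f(x^k)-\gamma\langle f'(x^k),z^k\rangle+\frac\gamma2\|z^k\|^2
=f(x^k)-\frac\gamma2\|f'(x^k)\|^2+\frac\gamma2\|z^k-f'(x^k)\|^2.
\end{align*}
Squaring \eqref{eq:inexact} with $\theta=\frac12$ gives $E\|z^k-f'(x^k)\|^2\le\frac12E\|f'(x^k)\|^2+\frac92D^2$. Hence
\begin{align*}
Ef(x^{k+1})-f^*\le Ef(x^k)-f^*-\frac\gamma4E\|f'(x^k)\|^2+\frac{9\gamma}{4}D^2
\le\Big(1-\frac{\gamma\mu}{2}\Big)\big(Ef(x^k)-f^*\big)+\frac{9\gamma}{4}D^2,
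\end{align*}
and the claim follows by iteration.
\end{proof}

\section{Example for Remark \ref{rem:L}}
\label{app:example}

Take $p=W=1$, $B=0$, $\epsilon=0$, and $J=2$, with the two losses $\frac12(1+\lambda)\|x\|^2$ and $\frac12(1-\lambda)\|x\|^2$. For every $\lambda$, their average $f(x)=\frac12\|x\|^2$ is $1$-strongly convex with a $1$-Lipschitz gradient, and $\delta=\Delta_2=0$. Starting from $x^0=1$, the next two iterates are $x^1=1-\gamma$ and $x^2=(1-\gamma)^2\pm\lambda\gamma^2$, with equally likely signs. Thus
\begin{align*}
E\|x^2-x^*\|^2=(1-\gamma)^4+\lambda^2\gamma^4.
\end{align*}
For any fixed $\gamma>0$, this violates \eqref{eq:main} once $\lambda$ is large. The constant $L$ in the step size must therefore control the sample gradients, both here and in \cite{Wu}.

\end{document}
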